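\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\naturals}{\mathbf{N}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Price}{\mathsf{Price}}
\newcommand{\K}{\mathcal{K}}

\title{What is the worst-case price of\\ permissionless restaking security?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standalone Proof of Stake service with corruption profit $\pi$ and attack threshold $\alpha$ has to rent $\pi/\alpha$ units of stake.
How much more must it pay when its stake is shared and anyone, including the attacker, may opt in?
We answer this question in a version of the model of Chitra and Pai with divisible stake and price-taking operators, who have bounded costs and rebalance after the attacker places its stake.
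We determine the optimal reward exactly in the worst case over monotone submodular, or subadditive, adversaries.
It is given by a Poisson formula in $\alpha$, the ratio $\beta$ of the largest attack profit to the operators' stake, and the largest fee $\tau$ that services may charge relative to operating costs.
Any larger reward suffices for an anonymous rule to make every equilibrium secure, and no smaller reward suffices even for a central planner.
The worst-case markup over the standalone price is finite precisely when $\tau(\alpha-\beta)>1-\alpha$, and for $\tau>(1-\alpha)/\alpha$ it vanishes as $\beta\to0$.
For $\tau<(1-\alpha)/\alpha$, pro-rata rewards are optimal against each such adversary, up to a factor depending only on $\alpha$ and $\tau$.
For $n$ identical services, an $\ell_p$ adversary with $p>1$ and fixed $\beta<\alpha$, a large enough constant fee therefore lowers the price from $\Theta(n^{1/p})$ to $1+o(1)$ times the standalone price.
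\end{abstract}

\section{Introduction}
A Proof of Stake (PoS) service rents its security from node operators.
Suppose that corrupting the service yields a profit $\pi$ and requires an $\alpha$ fraction of its stake, which is then slashed.
Attacks are unprofitable once more than $\pi/\alpha$ is staked.
If operators need a payment of $c$ per unit of stake, the bill is $c\pi/\alpha$.
We call this the \emph{standalone price}.

\paragraph{Restaking.}
Restaking~\cite{eigen} lets one unit of stake back many services.
Chitra and Pai~\cite{CP} argued that the profit from attacking several services at once has diminishing returns.
The largest possible profit $F$ can then be far below the sum of the individual profits, so a pool of stake of order $F/\alpha$ could in principle secure every service.
With so little stake the services must overlap, and operators who sit in an overlap can corrupt several services while being slashed only once.
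Rewards therefore have to attract enough stake and also arrange it well.
The question of~\cite{CP} is how much this costs.

\paragraph{Risks of Open Entry.}
If operators are free to choose their services, then so is the attacker.
It can pledge the same stake to every service, whatever the arrangement of the other operators, and it will not be put off by a reduced reward.
The only defense is to dilute it with more stake, and someone has to pay for that stake.
This suggests that a small service must pay for security on the scale of the whole network.
We show that this is true when services can charge only small fees, and false when they can charge moderate ones.

\paragraph{Prior Work.}
The EigenLayer whitepaper~\cite{eigen} defined attacks on restaking networks and gave a sufficient condition for security.
Durvasula and Roughgarden~\cite{DR} showed, for additive profits, that overcollateralization by $1+\gamma$ limits the amplification of a shock to $1+1/\gamma$.
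Both take the network as given.
Chitra and Pai~\cite{CP} added submodular profits, rewards and rebalancing, and proposed discounting the rewards of operators who increase overlap.
Their cascade bound for $n$ services and $\ell_p$ profits uses rewards of order $n^{1/p}$ relative to costs.
They do not show whether rewards must grow with $n$.

Later work compares the capital needs of restaking and separate PoS networks~\cite{MS}, rewards operators for keeping a target restaking degree~\cite{BE}, and studies slashing when attackers split their identities~\cite{CPS}.
Liu et al.~\cite{LYZ} construct rewards that attract enough stake to pass an EigenLayer-type test.
These papers use additive profits.
Zhang, Cho and Marmolejo-Coss\'io~\cite{ZCM} study pro-rata equilibria under random slashing events.
To our knowledge, no earlier work gives matching upper and lower bounds on the rewards needed against a submodular attacker who can opt in.

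Two ideas behind our rules are older.
Independent random committees are a standard defense in PoS protocols~\cite{algorand}, and resource-competitive Sybil defenses scale the defenders' spending with the attacker's~\cite{GSY}.
Our rules cannot assign anyone to a committee.
They obtain independence through prices, and they pay for dilution out of the attacker's fees.

\subsection{Our results}
We change the model of~\cite{CP} in two main ways:
\begin{enumerate}
\item The attacker may place any amount of its own stake on any services, and may afterwards bribe any other stake.
\item A service may charge an operator a fee of up to $\tau$ times the cost of operating it.
\end{enumerate}
Stake is divisible and all services have the same threshold $\alpha$.
At least $H$ units of stake belong to price-taking operators who rebalance before the attack.
Their private costs at service $s$ are at most a known $c_s$ per unit of stake.
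The profit function is any monotone subadditive function, with singleton values $\pi_s$ and maximum $F$.
A reward rule is \emph{safe} if an equilibrium always exists and no equilibrium admits a profitable attack.

\paragraph{The Exact Price.}
Suppose that $F\le\beta H$ with $\beta<\alpha$.
Theorem~\ref{thm:main} gives an explicit number $\kappa^\star(\alpha,\beta,\tau)$ with two properties.
For every $\kappa>\kappa^\star$ there is a safe rule under which service $s$ spends at most $\kappa c_s\pi_s$, however many services there are.
For every $\kappa<\kappa^\star$ there is a strictly submodular adversary, on sufficiently many services, against which these budgets are too small for any rule.
The number $\kappa^\star$ is finite exactly when $\tau(\alpha-\beta)>1-\alpha$.
For example, $\kappa^\star(1/3,1/100,8)\approx3.15$, where the standalone price corresponds to $\kappa=3$.

\paragraph{A Phase Transition in Fees.}
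Let $\tau_0=(1-\alpha)/\alpha$, which equals $2$ for BFT services.
If $\tau>\tau_0$, then $\kappa^\star\to1/\alpha$ as $\beta\to0$, so each service pays only for its own corruption profit.
If $\tau<\tau_0$, Theorem~\ref{thm:small} determines the price for every instance with $F<\alpha H$, up to a factor depending only on $\alpha$ and $\tau$.
One orders the services, and each pays for the joint profit from itself and all of its predecessors.
Pro-rata rewards achieve this.
For identical services and $\ell_p$ profits, the $n^{1/p}$ growth in~\cite{CP} is thus unavoidable under open entry for every rule that only discounts rewards.
A large enough constant fee removes it (Corollary~\ref{cor:lp}).

\paragraph{Pairwise Rewards and Cascades.}
The optimal rule prices whole bundles of services.
Theorem~\ref{thm:pair} gives a second rule, for $\tau>\tau_0$, that each service computes from one linear program.
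It is safe at $1+\epsilon$ times the standalone price once $H/F$ exceeds a constant depending on $\alpha$, $\tau$ and $\epsilon$.
Security requires only that no operator wants to add one more service.
With a constant margin in rewards and stake, both rules also satisfy the cascade bound of~\cite{DR} for subadditive profits and shocks up to a constant fraction of $H$ (Corollary~\ref{cor:cascade}).

\section{Model}\label{sec:model}

\paragraph{Services and Adversaries.}
An \emph{instance} consists of a finite set $S$ of services, a threshold $\alpha\in(0,1)$, cost bounds $c_s>0$, a stake bound $H>0$ and a profit function $f:2^S\to\mathbf R_+$.
We assume that $f(\emptyset)=0$, that $f$ is monotone and subadditive, and that $\pi_s=f(\{s\})>0$.
Write $F=f(S)$, $\pi_A=\sum_{s\in A}\pi_s$ and $c_A=\sum_{s\in A}c_s$.
Then
\[
f(A)\le\min\{\pi_A,F\}.
\]
This covers monotone submodular profits, including the $\ell_p$ profit $f_p(A)=(\sum_{s\in A}\pi_s^p)^{1/p}$ of~\cite{CP}.

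\paragraph{Restaking States.}
A \emph{position} $T$ is a list of distinct services, possibly empty.
The order of the list is used only in \S\ref{sec:pair}, and elsewhere we treat $T$ as a set.
A \emph{state} $\mu$ records the stake $\mu(T)\ge0$ that is pledged to exactly the position $T$.
For any such function we write $\sigma_\mu=\sum_T\mu(T)$ and $\mu_s=\sum_{T\ni s}\mu(T)$.
For the current state we abbreviate $x_s=\mu_s$, the stake at service $s$.

\paragraph{Security.}
A \emph{coalition} is a function $B$ with $0\le B(T)\le\mu(T)$ for all $T$.
It \emph{corrupts} a nonempty set $A\subseteq S$ if $B_s\ge\alpha x_s$ for all $s\in A$.
The pair $(A,B)$ is an \emph{attack} if, in addition, $f(A)\ge\sigma_B$.
A state with no attack is \emph{secure}.
A restaking graph in the sense of~\cite{DR,CP} defines a state, and each attack on the graph is an attack on that state.

\paragraph{Incentives.}
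A \emph{reward rule} assigns to each state a nonempty set of admissible rate schedules $\rho$.
The rate $\rho_s(T)$ is what service $s\in T$ pays per unit of stake in position $T$, and a negative rate is a fee.
Allowing a set of schedules lets a rate take whatever value clears the market.
Rules do not see identities, so they treat the attacker like everyone else.
A rule has \emph{budgets} $r_s>0$ and \emph{fee cap} $\tau\ge0$ if every admissible schedule in every state satisfies
\begin{equation}\label{eq:budget}
\sum_{T\ni s}\mu(T)\rho_s(T)\le r_s,\qquad \rho_s(T)\ge-\tau c_s .
\end{equation}

\paragraph{Rebalancing.}
There is a finite set $V$ of \emph{responsive} operators, with total stake at least $H$.
Operator $v$ has a private cost $c_{sv}\in[0,c_s]$ per unit of stake at service $s$.
(Costs in~\cite{CP} are per operator; the two conventions agree for unit stakes.)
The game has three steps:
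\begin{enumerate}
\item The attacker places its own stake according to an arbitrary state $\nu$, and pays any fees.
\item Responsive operators divide their stake among positions. If $h$ is their combined allocation, the state is $\mu=\nu+h$.
\item The attacker looks for an attack on $\mu$. Its coalition may include responsive stake.
\end{enumerate}
An \emph{equilibrium} is an allocation, together with a schedule admissible at $\mu$, such that each $v\in V$ uses only positions that maximize $\sum_{s\in T}(\rho_s(T)-c_{sv})$.
Operators thus take rates as given, as in the notion of profitability without impact in~\cite{CP}.
The empty position is always available, so no responsive operator loses money.

A rule is \emph{safe} if, for every $\nu$ and every responsive population, an equilibrium exists and every equilibrium state is secure.
We write $\Price(\tau)$ for the infimum of $\sum_s r_s$ over safe rules with fee cap $\tau$.
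We use the next two lemmas for existence and for lower bounds, respectively.

\begin{lemma}\label{lem:exist}
Suppose that the rates are a continuous function of the state and of a parameter in a compact convex subset of a Euclidean space.
Suppose also that the set of admissible parameters is nonempty and convex in each state, and has a closed graph.
Then an equilibrium always exists.
\end{lemma}
\begin{proof}
Map each pair of an allocation profile and a parameter to the set of pairs consisting of a profile that is optimal at the resulting rates and a parameter that is admissible at the resulting state.
This correspondence on a compact convex set has nonempty convex values and a closed graph.
Kakutani's theorem gives a fixed point, which is an equilibrium.
\end{proof}

\begin{lemma}\label{lem:resource}
Suppose that a safe rule has fee cap $\tau$ and total budget $R=\sum_s r_s$.
Then for every $\nu$ there is an $h$ with $\sigma_h=H$ such that $\nu+h$ is secure and
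\[
\sum_s c_sh_s\le R+\tau\sum_s c_s\nu_s .
\]
\end{lemma}
\begin{proof}
Take an equilibrium for a population with total stake $H$ and costs $c_{sv}=c_s$.
These operators receive at least $\sum_s c_sh_s$, and the attacker receives at least $-\tau\sum_s c_s\nu_s$.
The two amounts sum to at most $R$.
\end{proof}

Our lower bounds use nothing else about the rule.
They therefore also bind a central planner who observes $\nu$, charges it the maximum fee, and assigns the responsive stake at cost.
Taking $\nu=0$ gives two immediate bounds.
Security requires $\alpha x_s>\pi_s$, so $\Price(\tau)\ge\sum_s c_s\pi_s/\alpha$.
The coalition $\alpha\mu$ corrupts $S$, so no rule is safe unless $F<\alpha H$.

\section{The Price of Security}\label{sec:main}
For an integrable random variable $N$ with values in $\naturals=\{0,1,\dots\}$ and for $\beta\in(0,1)$, define
\begin{equation}\label{eq:G}
G_\beta(N)=\max_{\substack{g:\naturals\to[0,1]\\ \E g(N)\le\beta}}\E[Ng(N)]=\min_{k\ge0}\big\{k\beta+\E(N-k)_+\big\}.
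\end{equation}
This is the usual formula for conditional value at risk~\cite{RU}.
One inequality follows from $Ng\le kg+(N-k)_+$ for real $k\ge0$.
For equality, let $k$ be the least integer with $\Pr[N>k]\le\beta$, and take $g=1$ above $k$, $g=0$ below $k$, and $\E g(N)=\beta$.
In particular, the minimum is attained at an integer.
The formula also gives $|G_\beta(N)-G_\beta(N')|\le\E|N-N'|$ and shows that $G_\beta$ is concave, hence continuous, in $\beta$.

If $N$ counts the targeted services that a random unit of stake operates, then $G_\beta(N)$ is the most voting weight that a bribe of a $\beta$ fraction of the stake can buy.
Let $Z_\lambda$ be Poisson with mean $\lambda$, and set
\begin{align*}
\K(\alpha,\beta)&=\{(\lambda,z)\in\mathbf R_+^2: G_\beta(Z_\lambda)+z\ge\alpha(\lambda+z)\},\\
\kappa^\star(\alpha,\beta,\tau)&=\frac1\beta\sup_{(\lambda,z)\in\K(\alpha,\beta)}(\lambda-\tau z).
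\end{align*}
Here $\lambda$ and $z$ stand for the responsive and the attacker-placed voting weight on the targeted services, in units of $H$.
The constraint says that the attack is feasible, and $\lambda-\tau z$ is what the services spend net of fees.

\begin{theorem}\label{thm:main}
Let $0<\beta<\alpha<1$ and $\tau\ge0$, and write $\kappa^\star=\kappa^\star(\alpha,\beta,\tau)$.
\begin{enumerate}
\item[(a)] If $\kappa>\kappa^\star$, then every instance with $F\le\beta H$ has a safe rule with fee cap $\tau$ and budgets $r_s=\kappa c_s\pi_s$.
\item[(b)] If $0<\kappa<\kappa^\star$, then some instance with $F\le\beta H$ and strictly submodular $f$ has no safe rule with fee cap $\tau$ and $\sum_s r_s\le\kappa\sum_s c_s\pi_s$.
\item[(c)] $\kappa^\star$ is at least $1/\alpha$ and is nondecreasing in $\beta$.
It is finite if and only if $\tau(\alpha-\beta)>1-\alpha$.
In that case $a=\alpha-(1-\alpha)/\tau$ exceeds $\beta$, and
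\[
\kappa^\star\le\frac1{(a-\beta)^2},\qquad\text{and}\qquad \kappa^\star\le\frac{1}{\alpha(1-\beta/a^2)}\quad\text{if }\beta<a^2 .
\]
\end{enumerate}
\end{theorem}

\paragraph{Outline of Proof of Theorem~\ref{thm:main}.}
\begin{enumerate}
\item We give every position a quota, chosen so that memberships in different services are independent. Stake in excess of a quota pays a fee, and the fees finance larger quotas.
\item Every quota is filled in every equilibrium.
\item When the quotas are filled, a coalition that corrupts a set of services yields a point of $\K$. This gives (a).
\item Among sufficiently many services, however they overlap, some are almost as easy to corrupt together as independent services would be.
\item An attacker who joins every service can then realize any point of $\K$ that the budgets do not cover. This gives (b).
\item Part (c) follows from estimates for the Poisson distribution. We prove it in Appendix~\ref{app:kappa}, independently of the other steps.
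\end{enumerate}

\subsection{Proofs of Steps 1 and 2}
Given budgets $r_s$ and a state $\mu$, define
\[
y_s=\frac{r_s/c_s+\tau x_s}{1+\tau},\qquad q_s=\min\{1,y_s/H\}.
\]
Service $s$ exactly spends its budget if it pays $c_s$ to $y_s$ units of stake and charges $\tau c_s$ to the other $x_s-y_s$ units.
Let $P_q$ be the law of a random set that contains each $s$ independently with probability $q_s$.
The \emph{quota} of position $T$ is $Q(T)=HP_q(T)$.
The \emph{menu rule} sets $\rho_s(T)=c_s\chi(T)$, where
\[
\chi(T)\in\begin{cases}
\{1+(Q(T)-\mu(T))/H\}&\text{if }\mu(T)<Q(T),\\
[-\tau,1]&\text{if }\mu(T)=Q(T),\\
\{-\tau\}&\text{if }\mu(T)>Q(T).
\end{cases}
\]
The rule depends on $f$ only through the budgets.
It uses exponentially many positions, but Appendix~\ref{app:sparse} shows that polynomially many in $|S|$ and $H/\min_s\pi_s$ suffice.

\begin{claim}[Step 1]\label{cl:budget}
The menu rule satisfies~\eqref{eq:budget} and always has an equilibrium.
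\end{claim}
\begin{proof}
The fee cap is clear.
If $\mu(T)\le Q(T)$, then $\mu(T)\le H$, so $\mu(T)\chi(T)\le Q(T)$.
If $\mu(T)>Q(T)$, then $\mu(T)\chi(T)=-\tau\mu(T)$.
In both cases $\mu(T)\chi(T)\le(1+\tau)Q(T)-\tau\mu(T)$.
Summing over $T\ni s$ shows that $s$ pays at most $c_s((1+\tau)Hq_s-\tau x_s)\le r_s$.
The quotas are continuous in $\mu$, so Lemma~\ref{lem:exist} applies with the parameters $\chi(T)\in[-\tau,2]$.
\end{proof}

\begin{claim}[Step 2]\label{cl:fill}
In every equilibrium of the menu rule, $\mu(T)\ge Q(T)$ for all $T\neq\emptyset$.
\end{claim}
\begin{proof}
Suppose that some nonempty position is below its quota.
It has $\chi>1$, so it offers every responsive operator a positive payoff.
No such operator then uses the empty position or a position above its quota.
This gives the contradiction
\[
H\le\sigma_h\le\sum_{T\ne\emptyset}\min\{\mu(T),Q(T)\}<\sum_TQ(T)=H. \qedhere
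\]
\end{proof}

\subsection{Proof of Step 3}
We use a classical comparison~\cite{hoeffding}: for $A\subseteq S$, $k\ge0$ and $\lambda=\sum_{s\in A}q_s$,
\begin{equation}\label{eq:poisson}
\E_{T\sim P_q}(|T\cap A|-k)_+\le\E(Z_\lambda-k)_+ .
\end{equation}
Indeed, a convex function on $\naturals$ lies above the line through its values at $0$ and $1$.
Replacing one Bernoulli summand by an independent Poisson variable of the same mean can therefore only raise the expectation.

\begin{claim}[Step 3]\label{cl:cost}
In an equilibrium of the menu rule, suppose that $B$ corrupts $A$ and $\sigma_B<\alpha H$.
Then $\sigma_B>0$ and
\[
\sum_{s\in A}\frac{r_s}{c_s}\le\kappa^\star(\alpha,\sigma_B/H,\tau)\,\sigma_B .
\]
\end{claim}
\begin{proof}
Claim~\ref{cl:fill} gives $x_s\ge Hq_s>0$.
For $s\in A$ we have $\alpha x_s\le\sigma_B<\alpha H$.
Hence $\sigma_B>0$ and $q_s<1$, so $Hq_s=y_s$.
Put $\lambda=\sum_{s\in A}y_s/H$ and $z=\sum_{s\in A}(x_s-y_s)/H\ge0$, and let $N(T)=|T\cap A|$.
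For every $k\in\naturals$, Claim~\ref{cl:fill} and~\eqref{eq:poisson} give
\begin{align*}
\alpha H(\lambda+z)\le\sum_TB(T)N(T)
&\le k\sigma_B+\sum_T\mu(T)(N(T)-k)_+\\
&\le k\sigma_B+\sum_TQ(T)(N(T)-k)_++\sum_{T\ne\emptyset}(\mu(T)-Q(T))N(T)\\
&\le k\sigma_B+H\,\E(Z_\lambda-k)_++Hz .
\end{align*}
Minimizing over $k$ shows that $(\lambda,z)\in\K(\alpha,\sigma_B/H)$.
Finally, the definition of $y_s$ gives $H(\lambda-\tau z)=\sum_{s\in A}r_s/c_s$.
\end{proof}

To prove part (a), use the menu rule with $r_s=\kappa c_s\pi_s$.
An attack $(A,B)$ on an equilibrium has $\sigma_B\le F\le\beta H$.
By Claim~\ref{cl:cost} and monotonicity in $\beta$, $\kappa\pi_A\le\kappa^\star\sigma_B$.
Hence $\sigma_B>\pi_A\ge f(A)$, a contradiction.

\subsection{Proofs of Steps 4 and 5}
The lower bound must handle every arrangement of stake, and the coalition must reach the threshold at each targeted service, not just on average.
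We obtain both by passing to services that are nearly exchangeable.
We use the theorem of de Finetti and Ryll-Nardzewski~\cite[Thm.~1.1]{kallenberg}: if an infinite sequence of $\{0,1\}$-valued random variables has the same law as each of its subsequences, then it is conditionally i.i.d.\ Bernoulli$(\Theta)$ for some random $\Theta\in[0,1]$.

\begin{claim}[Step 4]\label{cl:ramsey}
Fix an integer $m\ge2$ and $q,\beta',\epsilon\in(0,1)$, and let $\omega=G_{\beta'}(\Bin(m,q))/(mq)$.
There is an $n_0$ with the following property.
For any $n_0$ jointly distributed $\{0,1\}$-valued variables $\xi_s$ with $\E\xi_s\le q$, there are a set $A$ of $m$ indices and a function $g:\naturals\to[0,1]$ such that $N=\sum_{s\in A}\xi_s$ satisfies
\begin{equation}\label{eq:cover}
\E g(N)\le\beta'+\epsilon,\qquad \E[\xi_sg(N)]\ge\omega\,\E\xi_s-\epsilon\quad\text{for all }s\in A .
\end{equation}
\end{claim}
\begin{proof}
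Suppose that there are arbitrarily long counterexamples.
A subsequence of a counterexample is again one.
Fix $\ell$.
For each $j\le\ell$, color the increasing $j$-tuples of indices by their joint law, with probabilities rounded down to multiples of $1/\ell$.
Applying Ramsey's theorem for $j=1,\dots,\ell$ gives a counterexample of length $\ell$ in which increasing tuples of equal length have equal colors.
Pad these sequences with zeros and pass to a subsequence of values of $\ell$ along which they converge in law on the compact space $\{0,1\}^{\naturals}$.
The limit has the same law as each of its subsequences.
It is therefore conditionally i.i.d.\ Bernoulli$(\Theta)$, with $q'=\E\Theta\le q$.

We show that the first $m$ terms of the limit satisfy~\eqref{eq:cover} with $\epsilon=0$.
If $q'=0$, take $g=0$.
Otherwise, their sum $N$ satisfies, for every real $k\ge0$,
\[
\E(N-k)_+\ \ge\ \E(\Bin(m,q')-k)_+\ \ge\ \E\Big(\frac{q'}q\Bin(m,q)-k\Big)_+ .
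\]
Both steps are Jensen's inequality.
For the first, $u\mapsto\E\varphi(\Bin(m,u))$ is convex when $\varphi$ is, because its second derivative is $m(m-1)$ times an average of second differences of $\varphi$.
For the second, generate $\Bin(m,q')$ by keeping each success of $\Bin(m,q)$ with probability $q'/q$.
Now~\eqref{eq:G} gives
\[
G_{\beta'}(N)\ge\frac{q'}qG_{\beta'}(\Bin(m,q))=\omega mq' .
\]
Let $g$ attain $G_{\beta'}(N)$.
By exchangeability, $\E[\xi_sg(N)]=G_{\beta'}(N)/m\ge\omega q'$ for each of the $m$ indices, as required.

The expectations in~\eqref{eq:cover} are continuous in the law of the first $m$ terms.
So~\eqref{eq:cover} holds for one of the counterexamples, which is a contradiction.
\end{proof}

\begin{claim}[Step 5]\label{cl:lower}
Part (b) of Theorem~\ref{thm:main} holds.
\end{claim}
\begin{proof}
We first choose the parameters.
Since $\kappa<\kappa^\star$, some $(\lambda,z)\in\K(\alpha,\beta)$ has $\kappa\beta+\tau z<\lambda$.
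After increasing $z$ slightly, we have $z>0$ and
\[
\lambda_0:=\kappa\beta+\tau z<\lambda,\qquad G_\beta(Z_\lambda)+z>\alpha(\lambda+z).
\]
The second inequality persists when $\beta$ is replaced by some $\beta'<\beta$.
As $m\to\infty$, $\Bin(m,\lambda/m)$ can be coupled with $Z_\lambda$ so that their expected distance tends to zero.
We can therefore fix $m>\max\{\lambda,1\}$ such that $\beta'+z/m<\beta$ and
\[
\omega\lambda+z>\alpha(\lambda+z),\qquad\text{where }\omega=G_{\beta'}(\Bin(m,\lambda/m))/\lambda .
\]
The affine function $u\mapsto\omega u+z/m-\alpha(u+z/m)$ is positive at $u=0$ and at $u=\lambda/m$.
Choose $\epsilon\in(0,1)$ below its minimum on $[0,\lambda/m]$, and small enough that $\beta'+\epsilon+z/m<(1-\epsilon)\beta$.

Take $H=1$ and $n$ services with a common cost, and let
\[
f(A)=(1-\epsilon)\beta\min\{|A|/m,1\}+\epsilon\beta\big(1-(1-1/m)^{|A|}\big).
\]
This is an increasing, strictly concave function of $|A|$, so it is monotone and strictly submodular.
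It has $\pi_s=\beta/m$ and $F\le\beta$.

Suppose that a safe rule has the budget stated in (b).
Let $\nu$ place $z/m$ on the position $S$.
Lemma~\ref{lem:resource} gives a probability distribution $h$ on positions such that $\nu+h$ is secure and $\sum_sh_s\le n\lambda_0/m$.
At least $n(1-\lambda_0/\lambda)$ services then have $h_s\le\lambda/m$.
For large $n$, apply Claim~\ref{cl:ramsey} to these services, with $q=\lambda/m$ and with $\xi_s$ the indicator of $s\in T$ for $T\sim h$.
Given the resulting $A$ and $g$, let
\[
B(T)=\nu(T)+g(|T\cap A|)\,h(T).
\]
Each $s\in A$ has $B_s\ge z/m+\omega h_s-\epsilon\ge\alpha(h_s+z/m)$.
Moreover, $\sigma_B\le z/m+\beta'+\epsilon<(1-\epsilon)\beta\le f(A)$.
So $(A,B)$ is an attack on $\nu+h$, a contradiction.
\end{proof}

The margin of this attack does not depend on the common cost.
When that cost is small, the attack stays profitable after the attacker's fees are deducted.

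\subsection{The Case of $\ell_p$ Adversaries}
The adversary above is almost additive until its profit saturates.
For the adversaries of~\cite{CP}, the markup vanishes for small services even when $\beta$ is not small.
Write $\pi_{\max}=\max_s\pi_s$.

\begin{corollary}\label{cor:lp}
Fix $p>1$, $0<\beta<\alpha$ and $\tau>(1-\alpha)/(\alpha-\beta)$.
There is a constant $C=C(p,\alpha,\beta,\tau)$ such that, for $f=f_p$ and $F\le\beta H$, the menu rule is safe with
\[
r_s=\Big(1+\frac{C\pi_{\max}}H\Big)\frac{c_s\pi_s}\alpha .
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}(c), there is a $C_1$ with $\alpha\kappa^\star(\alpha,\beta',\tau)\le1+C_1\beta'$ for all $\beta'\le\beta$.
For an attack $(A,B)$, Claim~\ref{cl:cost} gives
\[
(1+C\pi_{\max}/H)\,\pi_A\le(1+C_1\sigma_B/H)\,\sigma_B .
\]
Since $\sigma_B\le\pi_A$, this implies $C\pi_{\max}\le C_1\sigma_B$.
It also implies $\pi_A\le(1+C_1)\sigma_B$.
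Together with $\sigma_B^p\le f_p(A)^p\le\pi_A\pi_{\max}^{p-1}$, the latter gives $\sigma_B\le(1+C_1)^{1/(p-1)}\pi_{\max}$.
So no attack exists if $C>C_1(1+C_1)^{1/(p-1)}$.
\end{proof}

\section{Small Fees and Pro-Rata Rewards}\label{sec:small}
To neutralize one unit of the attacker's stake, a service needs more than $\tau_0=(1-\alpha)/\alpha$ units of other stake.
If $\tau<\tau_0$, the attacker's fees cannot pay for them.
We now determine the price in this regime for every instance.
For an ordering $\preceq$ of $S$, let $F_s=f(\{t:t\preceq s\})$, and define
\[
M=\min_{\preceq}\sum_sc_sF_s .
\]
This is a weighted minimum linear ordering problem~\cite{ITT}.

\begin{theorem}\label{thm:small}
For every instance with $F<\alpha H$ and every $0\le\tau<\tau_0$,
\[
\frac{(\tau_0-\tau)^2}{48\,\tau_0}\,M\ \le\ \Price(\tau)\ \le\ \frac M\alpha .
\]
The upper bound uses pro-rata rewards and no fees.
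\end{theorem}
\begin{proof}
Fix an optimal ordering.
For the upper bound, let $r_s=(1+\epsilon)c_sF_s/\alpha$ with $\epsilon>0$, and pay the pro-rata rate $r_s/x_s$, capped at $2c_s$.
Lemma~\ref{lem:exist} gives an equilibrium.
If $x_s<r_s/c_s$ in an equilibrium, then all responsive stake operates $s$.
Hence $x_s\ge\min\{r_s/c_s,H\}>F_s/\alpha$.
If $B$ corrupts $A$ and $s$ is the last service of $A$, then $\sigma_B\ge\alpha x_s>F_s\ge f(A)$.
So the rule is safe.

For the lower bound, cut the ordering into blocks $S_j=\{s:2^j\le F_s<2^{j+1}\}$ for integers $j$.
Put $W=\sum_j2^jc_{S_j}\ge M/2$ and $\delta=(\tau_0-\tau)/(12\tau_0)$.
Let $\nu$ place $\delta2^j$ on each nonempty position $S_j$, and take $h$ from Lemma~\ref{lem:resource}.
Let
\[
U_j=\{s\in S_j:h_s\le\tau_0\delta2^j\}.
\]
The attacker's stake on $S_j$ corrupts every service in $U_j$, so security implies $f(U_j)\le\delta2^j$.

Now modify the ordering by moving $U_j$ to just after the services with $F_s<2^{j-1}$.
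By subadditivity, the value $F_s$ of each $s\in U_j$ falls from at least $2^j$ to at most $(1/2+\delta)2^j$.
The value of every other service in $S_{j-1}\cup S_j$ rises by at most $\delta2^j$, and the remaining values do not change.
Optimality of the ordering gives
\[
(1/2-\delta)c_{U_j}\le\delta(c_{S_{j-1}}+c_{S_j}-c_{U_j}).
\]
Thus $c_{U_j}\le2\delta(c_{S_{j-1}}+c_{S_j})$, and $\sum_j2^jc_{U_j}\le6\delta W$.
Lemma~\ref{lem:resource} now yields
\[
R\ge\sum_sc_sh_s-\tau\delta W\ge\tau_0\delta(1-6\delta)W-\tau\delta W=\frac{(\tau_0-\tau)^2}{24\,\tau_0}W . \qedhere
\]
\end{proof}

For $n$ services with $c_s=\pi_s=1$ and $f=f_p$, we have $M=\sum_{i\le n}i^{1/p}$.
For fixed $\tau<\tau_0$, the price per service is then $\Theta(n^{1/p})$, however large $H$ is.
Under the hypotheses of Corollary~\ref{cor:lp} it is $(1+O(n^{-1/p}))/\alpha$.

Fees help only because operators rebalance.
If the responsive stake had to stay at an equilibrium for $\nu=0$, then $\sum_sc_sh_s\le R$, and the proof would give $R\ge\tau_0M/48$ for every fee cap.

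The upper bound holds for any ordering, with $M$ replaced by its cost.
For monotone submodular $f$, an ordering of cost at most $2M$ can be found in polynomial time from a value oracle~\cite{FLV}.
So, for fixed $\alpha$ and $\tau<\tau_0$, one can efficiently compute pro-rata rewards that are within a constant factor of the best safe rule of any kind.

\section{Reward Selection from Pairwise Quotas}\label{sec:pair}
The menu rule asks operators to choose among whole bundles.
We next give a rule under which they need only consider one service at a time, at the cost of a larger stake requirement.

\paragraph{Discounts.}
We now use the order of a position.
For $s\in T$, let $T_{<s}$ be the set of services listed before $s$.
The rate that $s$ pays will depend on $T$ only through $T_{<s}$.
An operator can then append a service without changing the rates that it already earns.

For $w\in[0,1]^S$ and $U\subseteq S$, write $w(U)=\sum_{t\in U}w_t$.
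Service $s$ computes its \emph{excess}
\begin{equation}\label{eq:lp}
e_s=\max_{w\in[0,1]^S}\Big\{\sum_{T\ni s}\mu(T)\min\{1,w(T_{<s})\}-\frac{x_s}H\sum_tw_tx_t\Big\}\ \ge0 .
\end{equation}
This is a linear program whose data are $H$, the totals $x_t$ and the positions held at $s$.
By duality, $e_s$ is the least stake that $s$ must disregard so that, for every $t$, at most $x_sx_t/H$ of its remaining stake lists $t$ before $s$.
We do not use this interpretation in the proof.

Given any maximizer $w$, the \emph{pairwise rule} sets
\[
\phi_s(T)=\min\{1,w(T_{<s})\},\qquad \rho_s(T)=c_s\max\{-\tau,\ u_s-(1+\tau)\phi_s(T)\},
\]
where $u_s$ is the largest number in $[0,\tau+3]$ for which $s$ pays at most $r_s$ in total.
The total payment is convex and nondecreasing in $u_s$, and is at most zero when $u_s=0$.
It is therefore strictly increasing wherever it is positive, so $u_s$ is well defined and continuous in $(\mu,w)$.
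The rule satisfies~\eqref{eq:budget}.
Lemma~\ref{lem:exist}, with the maximizers as parameters, shows that an equilibrium exists.

\paragraph{Security Guarantees.}
Call a state $\mu=\nu+h$ with admissible rates \emph{entry-stable} if no responsive operator gains, at those rates, by appending one service to a position that it holds.
Every equilibrium is entry-stable.
This notion also makes sense for operators who cannot split their stake.
If they join profitable services one at a time, the state is entry-stable after at most $|V||S|$ moves.

\begin{theorem}\label{thm:pair}
Let $\tau>\tau_0$ and $b=\alpha-1/(1+\tau)>0$.
In every entry-stable state of the pairwise rule, every coalition $B$ that corrupts a set $A$ satisfies
\[
\frac1{\sigma_B}\le\frac1{\alpha\sum_{s\in A}r_s/c_s}+\frac2{b^2H}.
\]
In particular, for $\epsilon>0$ the rule is safe if $r_s=(1+\epsilon)c_s\pi_s/\alpha$ and $H>2(1+1/\epsilon)F/b^2$.
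\end{theorem}

The main step is to show that excess stake is always diluted.

\begin{claim}\label{cl:dilute}
In an entry-stable state, each service with $x_s<H$ has $x_s\ge r_s/c_s+(1+\tau)e_s$.
\end{claim}
\begin{proof}
Let $w$ be the maximizer used by $s$, and put
\[
\Lambda=\sum_tw_tx_t=\sum_T\mu(T)w(T),\qquad\Phi=\sum_{T\ni s}\mu(T)\phi_s(T).
\]
Then $e_s=\Phi-x_s\Lambda/H\ge0$.
Writing $T+s$ for the list $T$ with $s$ appended, we have
\[
\sum_{T\not\ni s}h(T)\phi_s(T+s)\le\sum_{T\not\ni s}\mu(T)w(T)\le\Lambda-\Phi\le(H-x_s)\frac\Lambda H .
\]
At least $H-x_s>0$ responsive stake lies outside $s$.
Some of it therefore holds a position $T\not\ni s$ with $\phi_s(T+s)\le\min\{1,\Lambda/H\}$.
Entry-stability requires $\rho_s(T+s)\le c_s$, so
\[
u_s\le1+(1+\tau)\min\{1,\Lambda/H\}<\tau+3 .
\]
It follows that $s$ pays exactly $r_s$.
Let $\bar u=1+(1+\tau)\Lambda/H\ge\max\{u_s,1\}$.
Every position $T\ni s$ has $\rho_s(T)/c_s\le\bar u-(1+\tau)\phi_s(T)$.
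Summing with weights $\mu(T)$ gives $r_s/c_s\le\bar ux_s-(1+\tau)\Phi=x_s-(1+\tau)e_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
If some $s\in A$ has $x_s\ge H$, then $\sigma_B\ge\alpha H\ge b^2H/2$ and we are done.
Otherwise, let
\[
X=\sum_{s\in A}x_s,\qquad X_0=\sum_{s\in A}r_s/c_s,\qquad Y=\alpha X-\sum_{s\in A}e_s .
\]
Claim~\ref{cl:dilute} gives $X\ge X_0$ and $Y\ge bX+X_0/(1+\tau)\ge\max\{bX,\alpha X_0\}$.

Fix an integer $k\ge1$ and let $N(T)=|T\cap A|$.
In~\eqref{eq:lp}, take $w_t=1/k$ on $A$ and $w_t=0$ elsewhere.
Summing over $s\in A$ gives
\[
\sum_T\mu(T)\sum_{j=0}^{N(T)-1}\min\{1,j/k\}\le\sum_{s\in A}e_s+\frac{X^2}{kH}.
\]
The inner sum is nonnegative and is at least $N(T)-(k+1)/2$.
Hence
\[
\alpha X\le\sum_TB(T)N(T)\le\frac{k+1}2\sigma_B+\sum_{s\in A}e_s+\frac{X^2}{kH}.
\]
With $\theta=2X^2/(HY)$, this says that $\sigma_B\ge Y(2k-\theta)/(k(k+1))$.

We choose $k=\lfloor\theta\rfloor+1$, as in the Dawson--Sankoff inequality~\cite{DS}.
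The concave function $u\mapsto(2k-u)(1+u)$ equals $k(k+1)$ at $u=k-1$ and at $u=k$, so it is at least $k(k+1)$ at $u=\theta$.
Thus $\sigma_B\ge Y/(1+\theta)$, and
\[
\frac1{\sigma_B}\le\frac1Y+\frac{2X^2}{HY^2}\le\frac1{\alpha X_0}+\frac2{b^2H}.
\]
For the last statement, multiply by $f(A)$ to get $f(A)/\sigma_B\le1/(1+\epsilon)+2F/(b^2H)<1$.
\end{proof}

\paragraph{Cascades.}
A \emph{shock} removes a coalition $D$ from $\mu$.
A \emph{cascade} is a sequence $(A_1,B_1),(A_2,B_2),\dots$ with disjoint sets $A_i$, in which $(A_i,B_i)$ is an attack on $\mu-D-B_1-\dots-B_{i-1}$.
Nobody rebalances during the cascade.
The proof of the bound in~\cite{DR} merges a cascade into a single attack, a step that fails for submodular profits~\cite[App.~A]{CP}.
The states produced by our rules nevertheless obey the same bound.

\begin{corollary}\label{cor:cascade}
Let $\tau>\tau_0$, $\gamma>0$, $d\ge0$ and $L=F+(1+1/\gamma)d$, and let $a$ and $b$ be as in Theorems~\ref{thm:main} and~\ref{thm:pair}.
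Suppose that either
\begin{enumerate}
\item[(i)] $L<aH$, and $\mu$ is an equilibrium of the menu rule with $r_s=(1+\gamma)\kappa^\star(\alpha,L/H,\tau)c_s\pi_s$; or
\item[(ii)] $H\ge2(2+1/\gamma)L/b^2$, and $\mu$ is entry-stable for the pairwise rule with $r_s=(1+2\gamma)c_s\pi_s/\alpha$.
\end{enumerate}
Then a shock with $\sigma_D\le d$ and any ensuing cascade together destroy at most $(1+1/\gamma)d$ stake.
\end{corollary}
\begin{proof}
By Claim~\ref{cl:cost} in case (i), and by Theorem~\ref{thm:pair} in case (ii), every coalition $B$ with $\sigma_B\le L$ that corrupts a set $A$ in $\mu$ has $\sigma_B\ge(1+\gamma)\pi_A$.
Let $D_i=D+B_1+\dots+B_i$.
As in~\cite[Lemma~1]{DR}, $D_i$ corrupts $A_1\cup\dots\cup A_i$ in $\mu$, since for $s\in A_j$ we have $(D_j)_s\ge(D_{j-1})_s+\alpha(x_s-(D_{j-1})_s)\ge\alpha x_s$.

Suppose inductively that $\sigma_{D_{i-1}}\le(1+1/\gamma)d$.
Since $\sigma_{B_i}\le F$, we have $\sigma_{D_i}\le L$.
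Therefore
\[
\sigma_{D_i}\le d+\sum_{j\le i}f(A_j)\le d+\pi_{A_1\cup\dots\cup A_i}\le d+\frac{\sigma_{D_i}}{1+\gamma},
\]
which gives $\sigma_{D_i}\le(1+1/\gamma)d$.
\end{proof}

\section{Conclusion and Future Directions}
In our model, the price of permissionless restaking security depends on whether an attacker can be made to pay for its own dilution.
With fees below $(1-\alpha)/\alpha$ times operating costs, no rule improves on pro-rata rewards by more than a constant factor.
With larger fees and ample responsive stake, each service pays almost its standalone price, and $\kappa^\star$ gives the exact worst-case tradeoff between rewards, fees and stake.

Several questions remain.
Our operators take rates as given, and it would be useful to treat large operators who can move them.
We have not determined the price of individual instances when $(1-\alpha)/\alpha\le\tau\le(1-\alpha)/(\alpha-\beta)$.
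Finally, the use of Ramsey's theorem makes the number of services in Theorem~\ref{thm:main}(b) very large, and we do not know how quickly the worst-case price approaches $\kappa^\star$ as services are added.

\appendix
\section{Proof of Step 6}\label{app:kappa}
We prove part (c) of Theorem~\ref{thm:main}.

\paragraph{Lower Bound and Monotonicity.}
The minimum in~\eqref{eq:G} is attained at an integer, so $G_\beta(Z_\lambda)\ge\min\{\lambda,\beta\}$.
Hence $(\beta/\alpha,0)\in\K(\alpha,\beta)$ and $\kappa^\star\ge1/\alpha$.

For $k\in\naturals$, the function $\lambda\mapsto\E(Z_\lambda-k)_+$ vanishes at $0$ and has the nondecreasing derivative $\Pr[Z_\lambda\ge k]$.
So $\E(Z_{t\lambda}-k)_+\ge t\,\E(Z_\lambda-k)_+$ for $t\ge1$.
If $t\beta<\alpha$, it follows that $G_{t\beta}(Z_{t\lambda})\ge tG_\beta(Z_\lambda)$ and $t\K(\alpha,\beta)\subseteq\K(\alpha,t\beta)$.
Thus $\kappa^\star$ is nondecreasing in $\beta$.

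\paragraph{Upper Bounds.}
Write $Z=Z_\lambda$ and $G=G_\beta(Z)$, and let $g$ attain the maximum in~\eqref{eq:G}.
Since $Z$ has variance $\lambda$ and $\E[Z(Z-1)]=\lambda^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
G\le\beta\lambda+\E[(Z-\lambda)g(Z)]\le\beta\lambda+\sqrt{\beta\lambda},\qquad
G^2\le\beta\,\E[Z^2g(Z)]\le\beta(G+\lambda^2).
\end{equation}
Suppose that $\tau(\alpha-\beta)>1-\alpha$, so that $a>\beta$.
Take $(\lambda,z)\in\K(\alpha,\beta)$ with $y=\lambda-\tau z>0$.
Then
\[
G\ge\alpha\lambda-(1-\alpha)z=a\lambda+(\alpha-a)y\ge\max\{a\lambda,\alpha y\}.
\]
The first bound in~\eqref{eq:cs} now gives
\begin{equation}\label{eq:bounded}
y\le\lambda\le\beta/(a-\beta)^2 .
\end{equation}
The second gives $1/\beta\le1/G+\lambda^2/G^2\le1/(\alpha y)+1/a^2$.
These are the two stated bounds on $\kappa^\star$.

\paragraph{Divergence.}
Suppose that $\tau(\alpha-\beta)\le1-\alpha$, and let $\Delta=G-\beta\lambda$.
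The test function $g(Z)=\beta+\min\{\beta,1-\beta\}(\mathbf 1[Z>\lambda]-\Pr[Z>\lambda])$ shows that $\Delta\ge\min\{\beta,1-\beta\}\E(Z-\lambda)_+$.
By the central limit theorem, $\Delta\to\infty$ as $\lambda\to\infty$.
By~\eqref{eq:cs}, $z=((\alpha-\beta)\lambda-\Delta)/(1-\alpha)$ is positive for large $\lambda$, and then $(\lambda,z)\in\K(\alpha,\beta)$.
We have
\[
\lambda-\tau z=\Big(1-\frac{\tau(\alpha-\beta)}{1-\alpha}\Big)\lambda+\frac{\tau}{1-\alpha}\Delta .
\]
The two coefficients are nonnegative and not both zero, so $\kappa^\star=\infty$. \qed

\section{Polynomially many positions suffice}\label{app:sparse}
Fix $\alpha,\beta,\tau$ and $\kappa>\kappa^\star(\alpha,\beta,\tau)$.
We show that Theorem~\ref{thm:main}(a) holds with a rule that, in each state, gives a positive quota to a number of positions polynomial in $|S|$ and $H/\min_s\pi_s$.

First choose $\eta\in(0,\alpha-\beta)$ with $\kappa^\star(\alpha-\eta,\beta,\tau)<\kappa$.
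Such an $\eta$ exists by compactness.
Indeed, for small $\eta$, the pairs in $\K(\alpha-\eta,\beta)$ with $\lambda>\tau z$ lie in a fixed bounded set by~\eqref{eq:bounded}, and their limit points as $\eta\to0$ lie in $\K(\alpha,\beta)$.

In every state, each $q_s$ is at least $q_0=\min\{1,\kappa\min_t\pi_t/((1+\tau)H)\}$.
Let $J=\lceil3/(\eta q_0)\rceil$ and $\delta=1/J$.
Draw independent uniform variables $U_{is}\in(0,1)$ for $i\le\ell$ and $s\in S$.
By Hoeffding's inequality and a union bound, some $\ell=O(|S|^3J^2\log(2J))$ has the following property with probability at least $1/2$.
For all $q'\in\{0,\delta,\dots,1\}^S$ and $k\in\{0,\dots,|S|\}$, the average
\begin{equation}\label{eq:sample}
\frac1\ell\sum_{i\le\ell}\big(|\{s:U_{is}\le q'_s\}|-k\big)_+
\end{equation}
is within $\delta$ of its expectation.
Fix such an array with distinct entries, and let $\mathrm{rk}_s(i)\in\{1,\dots,\ell\}$ be the rank of $U_{is}$ in its column, in increasing order.

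Replace $P_q$ by the law $P'_q$ of $\{s:\mathrm{rk}_s(i)-\zeta\le\ell q_s\}$, where $i\in\{1,\dots,\ell\}$ and $\zeta\in(0,1)$ are independent and uniform.
This law has marginals $q_s$ and is continuous in $q$, so Claims~\ref{cl:budget} and~\ref{cl:fill} are unchanged.
Membership of a given service depends on $\zeta$ in at most one row, so $P'_q$ is supported on at most $\ell+|S|$ positions.

It remains to replace~\eqref{eq:poisson}.
Given a nonempty $A$, put $q'_s=\min\{1,\delta\lceil q_s/\delta\rceil+\delta\}$ for $s\in A$, and $q'_s=0$ otherwise.
For $s\in A$, at least $\lceil\ell q_s\rceil$ rows have $U_{is}\le q'_s$.
This is trivial if $q'_s=1$, and otherwise follows from~\eqref{eq:sample} with $k=0$ and one nonzero coordinate.
Hence $\mathrm{rk}_s(i)-\zeta\le\ell q_s$ implies $U_{is}\le q'_s$.
Apply~\eqref{eq:sample} and then~\eqref{eq:poisson} to $q'$.
For $\lambda=\sum_{s\in A}q_s$ and all $k\in\naturals$, we obtain
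\[
\E_{T\sim P'_q}(|T\cap A|-k)_+\le\E(Z_\lambda-k)_++(2|A|+1)\delta\le\E(Z_\lambda-k)_++\eta\lambda .
\]
For an attack $(A,B)$, the proof of Claim~\ref{cl:cost} now gives $(\lambda,z)\in\K(\alpha-\eta,\sigma_B/H)$.
Hence $\kappa\pi_A\le\kappa^\star(\alpha-\eta,\beta,\tau)\sigma_B<\kappa\sigma_B$, which contradicts $\sigma_B\le\pi_A$.
So the modified rule is safe. \qed

\end{document}
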